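\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\flt}{\mathrm{fl}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Every Fixed Neural Architecture in Polynomial Time\\
under Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
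\maketitle

\begin{abstract}
We show that neural networks of any fixed size are PAC learnable in time
$\poly(d,1/\eps)$ under every log-concave distribution on $\R^d$. The network may
have any depth, arbitrary real weights and biases, and any mixture of the usual
gates, including ReLU, threshold, sigmoid, GELU, max and softmax. The distribution
is unknown, and the labels may carry noise of unknown constant variance. The result
holds for every function of boundedly many linear forms whose superlevel sets have
bounded topological complexity. In particular, it covers arbitrary Boolean
functions of $k$ halfspaces, for fixed $k$, with random classification noise. The
algorithm grows a decision tree of halfspaces. Its main component finds, in
polynomial time, a halfspace with constant advantage in distinguishing a log-concave
measure from a low-dimensional reweighting of it, even when the reweighting is
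concentrated on a rare event. The analysis uses the recently proved
Kannan--Lov\'asz--Simonovits inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Which neural networks can be learned from random examples in polynomial time? For a
fixed architecture with standard gates, the number of samples is not the
obstacle~\cite{MS93,KCS26}. The first computational benchmark is therefore a learner
for networks with a constant number of neurons that runs in time polynomial in both
the dimension $d$ and the inverse accuracy $1/\eps$, with no non-degeneracy
assumption on the weights.

Chen, Dou, Goel, Klivans and Meka~\cite{CDG23} met this benchmark for linear
combinations of $k$ bias-free ReLUs under the standard Gaussian. Diakonikolas and
Kane~\cite{DK23} reduced the running time to $(dk/\eps)^{O(k)}$. These arguments rest
on an explicit formula for the Hermite coefficients of the target. No comparable
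formula is available for a deep network, or for an unknown input distribution.

In this paper we meet the benchmark for every fixed architecture and every
log-concave distribution.

\paragraph{Our Result.}
We need only one property of the network.

\begin{definition}[Tame Functions]\label{def:tame}
A set $S\subseteq\R^k$ is \emph{$s$-tame} if, for every affine subspace
$E\subseteq\R^k$, each of $E\cap S$ and $E\setminus S$ has at most $s$ connected
components. A Borel function $g:\R^k\to\R$ is $s$-tame if the set $\{g>t\}$ is
$s$-tame for every $t\in\R$.
\end{definition}

\begin{theorem}[Main Algorithmic Result]\label{thm:main}
For all $k,s\ge1$ there are a constant $C=C(k,s)$ and an algorithm with the
following guarantee. Let $X$ have a log-concave density on $\R^d$. Let
$F(x)=g(Wx)$, where $W\in\R^{k\times d}$ and $g$ is $s$-tame. Let $Y$ satisfy
\begin{equation}\label{eq:model}
\E[Y\mid X]=F(X),\qquad \Var[Y\mid X]=\sigma^2,\qquad \E[Y^4]\le1,
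\end{equation}
for some number $\sigma\ge0$. Given $\eps\in(0,1/2)$ and $(d/\eps)^C$ independent
copies of $(X,Y)$, the algorithm runs in time $(d/\eps)^C$ and, with probability at
least $9/10$, outputs $h$ with $\|h(X)-F(X)\|_2\le\eps$. It is not told $W$, $g$,
$\sigma$ or the law of $X$.
\end{theorem}

Condition~\eqref{eq:model} includes noiseless labels and independent zero-mean
additive noise. Its last part is a normalization: if $\|Y\|_4\le B$ with $B\ge1$,
rescaling gives time $(dB/\eps)^C$.

An \emph{architecture} is a finite directed acyclic graph with one output node. Its
sources, the first-layer units, compute affine functions of $x\in\R^d$. Every other
node applies a specified gate to affine combinations of its predecessors. A gate is
any function built by finitely many compositions and case distinctions from
arithmetic operations, comparisons, roots, $\exp$, $\log$ and $\mathrm{erf}$. The
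architecture does not specify $d$ or any of the affine coefficients.

\begin{corollary}[Neural Networks]\label{cor:nets}
For every architecture there is a constant $C$ such that networks $F$ with that
architecture and arbitrary real weights and biases are learnable to $L_2$-error
$\eps$ in time $(d/\eps)^C$, under every log-concave density and from labels
satisfying~\eqref{eq:model}.
\end{corollary}

\begin{corollary}[Functions of Halfspaces]\label{cor:half}
For every $k$ there is a constant $C$ such that arbitrary Boolean functions of $k$
affine halfspaces are learnable to misclassification error $\eps$ under every
log-concave density, with random classification noise of rate at most $\eta<1/2$,
in time $(d/(\eps(1-2\eta)))^C$.
\end{corollary}

The running time involves no Lipschitz constant, margin or condition number, and
$F$ need not be continuous. The learner is improper: $h$ is a decision tree of depth
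$O_{k,s}(\log(1/\eps))$ that tests a halfspace at each node.

The constant $C(k,s)$ comes from compactness arguments, and we give no explicit
bound on it. In particular, we do not improve the exponent of~\cite{DK23} in the
setting of that paper. Some dependence on both parameters is to be expected.
Indicators of convex subsets of $\R^k$ are $2$-tame and require
$\eps^{-\Omega(k)}$ samples. For $k=1$ and Gaussian inputs, the piecewise constant
functions of~\cite{DKZ20} have statistical query complexity $d^{\Omega(s)}$.

\paragraph{Comparison to Prior Work.}
For one hidden layer of bias-free ReLUs and Gaussian inputs, see
also~\cite{CN23}. In that setting, time polynomial in the width as well has recently
been achieved for positive output weights~\cite{Zhe26,DDWZ26} and for a bounded
number of negative ones~\cite{LY26}. For deep bias-free ReLU networks under the
Gaussian, the algorithms of~\cite{CKM21,DIKR25} take time exponential in the ratio
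of the Lipschitz constant to $\eps$. Damian, Lee and Bruna~\cite{DLB25} allow biases,
again under the Gaussian, for a link function $g$ that is held fixed as $d$ grows.
Our bound is uniform over all weights.

For log-concave distributions, time $\poly(d,1/\eps)$ was known for intersections
of a constant number of halfspaces whose boundaries pass through the
mean~\cite{KLT09,Vem10}. For general functions of halfspaces, polynomial
regression~\cite{KKM13} gives polynomial time when $\eps$ is a constant. Without
distributional assumptions, \cite{APS26} achieves time
$2^{\sqrt d(\log d)^{O(k)}}$. The recent work closest in setting is that of
Diakonikolas, Kane and Ma~\cite{DKM26}, who study robust learning of multi-index
models under log-concave distributions and also proceed through weak learners. We
know of no earlier $\poly(d,1/\eps)$ guarantee for general architectures, even under
the Gaussian.

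\paragraph{Our Techniques.}
The approach of~\cite{DK23} shows that a bounded number of moments determines the
target to every accuracy. We use moments only to obtain a \emph{constant} advantage,
and then recurse. Conditioning on a halfspace preserves log-concavity, and tameness
is affine invariant. After whitening, every node of a decision tree therefore poses
a problem of the same kind as the root. Suppose each node can be split so that the
average standard deviation of $F$ drops by a constant factor. Then depth
$O(\log(1/\eps))$ suffices and the tree has polynomial size, as in the boosting
analysis of Kearns and Mansour~\cite{KM99}.

Let $\mu$ be the whitened distribution at a node, and let $\phi$ be $F$ normalized to
mean $0$ and variance $1$. Consider the probability measures
$\nu_\pm=\frac12(\phi\pm1)^2\mu$. Tameness forces one of them to be far from $\mu$ in
the weak topology on the hidden subspace. A halfspace that distinguishes this
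measure from $\mu$ is a good split.

The main task is to find such a halfspace. The difficulty is that $\nu_\pm$ may put
constant mass on an event of $\mu$-probability $\poly(\eps)$, while the advantage
must not depend on $\eps$. An advantage of $1/\mathrm{polylog}(1/\eps)$ would give
only a quasi-polynomial bound. We distinguish three cases by where the mass lies.

If a constant fraction lies far from the origin in some direction, a filtering step
in the style of robust statistics~\cite{DKK16} exposes a good direction.

If nearly all of it lies in the bulk of the hidden marginal of $\mu$, we show that
its moment tensors, suitably centered and filtered, have bounded Euclidean norm. As
in~\cite{DKK21}, the search then reduces to a subspace of constant dimension. The
key estimate controls polynomials on \emph{individual fibers} of $\mu$
(Lemma~\ref{lem:fiber}). We prove it by applying the Kannan--Lov\'asz--Simonovits
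(KLS) inequality to many copies of a fiber glued over a common base point.

In the remaining case the mass sits at the edge of the support of the hidden
marginal. Then some distinguishing direction is one in which $\mu$ is essentially
bounded on one side. We approximate every such direction from unlabeled data, using
random contractions of cumulant tensors as in tensor decomposition~\cite{MSS16}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $B(y,r)$ for an
open ball, and $\Pi_U$ for the orthogonal projection onto $U$. For a symmetric
tensor $T$ of order $j$, let $T(u)=\langle T,u^{\otimes j}\rangle$, and let
$T[w_1,\dots,w_i]$ be its contraction with $i$ vectors. We will use the identity
\begin{equation}\label{eq:tele}
T(u)-T(a)=\sum_{i=0}^{j-1}\big\langle T,\,u^{\otimes i}\otimes
a^{\otimes(j-1-i)}\otimes(u-a)\big\rangle .
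\end{equation}
A \emph{flattening} of $T$ is the matrix obtained by dividing its indices into two
nonempty groups. Let $\|T\|_\flt$ be the largest operator norm of a flattening.
Contraction with a vector of length at most $1$ does not increase this norm.

For finite measures, $\dbl(\mu,\nu)$ is the supremum of $|\int\chi\,d(\mu-\nu)|$ over
$1$-Lipschitz functions with $|\chi|\le1$. It metrizes weak convergence. Running
times count operations on real numbers, including elementary functions, Gaussian
sampling and eigendecompositions.

\paragraph{Log-Concave Measures.}
A probability measure is \emph{isotropic} if it has mean $0$ and covariance $I$.
Parts (a)--(c) below are standard; see~\cite{LV07}. For (d), see~\cite{CS10}.

\begin{fact}\label{fact:lc}
\begin{enumerate}[label=(\alph*),nosep]
\item Log-concavity is preserved by affine maps, products, marginalization and
restriction to convex sets. Log-concave densities decay exponentially.
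\item If $X$ is isotropic and log-concave and $|u|=1$, then $u\cdot X$ has density
at most $1$, and $\E e^{c_0|u\cdot X|}\le2$ for a universal constant $c_0>0$.
\item An isotropic log-concave density on $\R^k$ is at least $2^{-8k}$ on
$B(0,1/9)$.
\item Every sequence of isotropic log-concave measures on $\R^k$ has a subsequence
that converges weakly, and in all moments, to an isotropic log-concave measure. The
densities converge uniformly on compact subsets of the interior of its support.
\end{enumerate}
\end{fact}

The one deep input to our analysis is the resolution of the KLS conjecture.

\begin{fact}[{\cite[Theorem 1.1]{BKL26}; see also \cite{BK26}}]\label{fact:kls}
There is a universal constant $C_P$ such that, for every log-concave probability
measure $\mu$ in any dimension and every smooth $p\in L_2(\mu)$,
\[
\Var_\mu[p]\le C_P\,\|\Cov(\mu)\|_\op\,\E_\mu|\nabla p|^2 .
\]
\end{fact}

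For probability measures $\mu,\nu$ on $\R^d$ and a function $Z:\R^d\to\R$, define
the \emph{gap}
\[
\Delta(Z)=\sup_t|\nu(Z\le t)-\mu(Z\le t)| .
\]
For a unit vector $v$, we write $\Delta(v)$ for the gap of $x\mapsto v\cdot x$.

\begin{lemma}\label{lem:gap}
Let $\mu$ be isotropic and log-concave, $\nu\ll\mu$, $|v|=1$ and $Z=v\cdot x$.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $\nu(|Z|>R)\le R^{-2}+2\Delta(v)$. If $|\varphi|,|\varphi'|\le H$ on
$[-R,R]$, then
$\big|\int_{|Z|\le R}\varphi(Z)\,d(\nu-\mu)\big|\le(2+2R)H\Delta(v)$.
\item If the event $|Z'-Z|>\beta$ has probability at most $\beta$ under both $\mu$
and $\nu$, then $\Delta(Z')\ge\Delta(v)-4\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Chebyshev's inequality and integration by parts. For (b), we
have $\nu(Z'\le t+\beta)\ge\nu(Z\le t)-\beta$. By Fact~\ref{fact:lc}(b), also
$\mu(Z'\le t+\beta)\le\mu(Z\le t)+3\beta$. The other sign is symmetric.
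\end{proof}

\paragraph{Appell Tensors and Cumulants.}
Let $\mu$ be isotropic and log-concave, and put $\mathcal M(t)=\E_\mu e^{t\cdot x}$.
The symmetric tensors $A_j(x)$ and $\kappa_j$ are defined by
\[
\frac{e^{t\cdot x}}{\mathcal M(t)}
=\sum_{j\ge0}\frac{\langle A_j(x),t^{\otimes j}\rangle}{j!},
\qquad
\log\mathcal M(t)=\sum_{j\ge1}\frac{\kappa_j(t)}{j!}.
\]
For the Gaussian, the $A_j$ are the unnormalized Hermite tensors. In general
$A_0=1$, and $\E_\mu A_j=0$ for $j\ge1$. The coefficients of $A_j$ and the entries of
$\kappa_j$ are fixed polynomials in the moments of $\mu$ of order at most $j$.

For a unit vector $u$ we have $\langle A_j(x),u^{\otimes j}\rangle=a_{j,u}(u\cdot x)$,
where $a_{j,u}$ is a univariate polynomial of degree $j$ with coefficients
$O_j(1)$. Multiplying the generating function by $\mathcal M$ gives
\begin{equation}\label{eq:invert}
z^j=\sum_{i=0}^j\binom ji\,\E_\mu[(u\cdot x)^{j-i}]\,a_{i,u}(z).
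\end{equation}
Differentiating it gives, for symmetric $T$,
\begin{equation}\label{eq:grad}
|\nabla\langle T,A_j\rangle|^2=j^2\sum_{i=1}^d\langle T[e_i],A_{j-1}\rangle^2 .
\end{equation}
The induction in the next lemma is known; see~\cite{KS17,LL22,BK26}.

\begin{lemma}\label{lem:appell}
We have $\E_\mu\langle T,A_j\rangle^2\le C_P^j(j!)^2|T|^2$ for all $T$. For $j\ge2$,
we have $\|\kappa_j\|_\flt=O_j(1)$.
\end{lemma}
\begin{proof}
We may assume that $T$ is symmetric. The first bound follows by induction from
Fact~\ref{fact:kls}, \eqref{eq:grad} and $\sum_i|T[e_i]|^2=|T|^2$. For the second,
expand $\log\big(\mathcal M(t+t')/(\mathcal M(t)\mathcal M(t'))\big)$ in two ways:
\[
\sum_{a,b\ge1}\frac{\langle\kappa_{a+b},t^{\otimes a}\otimes t'^{\otimes b}\rangle}{a!\,b!}
=\log\Big(1+\sum_{a,b\ge1}
\frac{\langle\E_\mu[A_a\otimes A_b],t^{\otimes a}\otimes t'^{\otimes b}\rangle}{a!\,b!}\Big).
\]
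Compare the terms of bidegree $(a,b)$. The $d^a\times d^b$ flattening of
$\kappa_{a+b}$ is a linear combination of Kronecker products of matrices
$\E_\mu[A_{a'}\otimes A_{b'}]$, symmetrized on each side. The number of terms and
their coefficients depend only on $a$ and $b$. Each factor has operator norm
$O_{a,b}(1)$, by the first bound and Cauchy--Schwarz.
\end{proof}

\section{Technical Results}\label{sec:technical}

Throughout this section, $\mu$ is an isotropic log-concave measure on $\R^d$ with
density $f$, and $V$ is a subspace with $1\le\dim V\le k$. We write
$x=(y,z)\in V\oplus V^\perp$. A bar denotes a marginal on $V$, so $\bar\mu$ has
density $\bar f(y)=\int f(y,z)\,dz$.

\subsection{Tame Functions Are Visible at a Constant Scale}

We start with a counting argument in the spirit of Vitushkin's entropy bounds;
see~\cite{YC04}.

\begin{lemma}\label{lem:grid}
Let $S\subseteq\R^k$ be $s$-tame, and divide a cube into $N^k$ equal closed
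subcubes. Then $\one_S$ is nonconstant on at most $4^{k+1}s(N+1)^{k-1}$ of them.
\end{lemma}
\begin{proof}
For each such subcube, choose a closed face of least dimension on which $\one_S$ is
nonconstant. The face may be the subcube itself. We count the chosen faces with a
given affine span $E$.

If $E$ is a line, it is divided into at most $2s$ intervals on which $\one_S$ is
constant. It therefore contains at most $4s$ chosen edges.

Suppose $\dim E\ge2$. On a chosen face, $\one_S$ is constant on each facet, and hence
on the whole relative boundary, which is connected. So a component of $E\cap S$ or of
$E\setminus S$ lies in the relative interior of the face. There are at most $2s$ such
faces.

There are at most $2^k(N+1)^{k-1}$ possible spans $E$, and each face belongs to at
most $2^k$ subcubes.
\end{proof}

\begin{lemma}\label{lem:visible}
There is $\gamma=\gamma(k,s)>0$ with the following property. Let $\phi:V\to\R$ be
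$s$-tame, with mean $0$ and variance $1$ under $\bar\mu$. Then one of the probability
measures $\nu_\pm=\frac12(\phi(y)\pm1)^2\mu$ satisfies
$\dbl(\bar\mu,\bar\nu_\pm)\ge\gamma$.
\end{lemma}
\begin{proof}
Subdivide a fixed cube inside $B(0,1/9)\subseteq V$, and apply Lemma~\ref{lem:grid}
to $\{\phi>1/2\}$ and $\{\phi>-1/2\}$. For $N=N(k,s)$ large enough, both indicators
are constant on some subcube. Let $\chi(y)$ be the distance from $y$ to the
complement of that subcube. By Fact~\ref{fact:lc}(c),
$\int\chi\,d\bar\mu\ge c(k,s)>0$.

Put $\rho_\pm=\frac12(\phi\pm1)^2$. If $\phi>1/2$ on the subcube, then
$\rho_+\ge9/8$ there. If $\phi\le-1/2$ on it, then $\rho_-\ge9/8$ there. Otherwise
$|\phi|\le1/2$ on it, and $(\rho_++\rho_-)/2\le5/8$ there. In each case
$|\int\chi\,d(\bar\nu_\pm-\bar\mu)|\ge c(k,s)/8$ for one choice of sign.
\end{proof}

\subsection{Appell Tensors on Fibers}

For $\delta\in(0,1)$, define the \emph{bulk}
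\[
G_\delta=\{y\in V:\ \bar f\ge\delta\text{ on }B(y,\delta)\}.
\]
Let $\E_y$ denote expectation under $\mu$ conditioned on $\Pi_Vx=y$. The tensors
$A_j$ are still those of $\mu$. The next lemma says that the first bound of
Lemma~\ref{lem:appell} survives conditioning on a single point of the bulk.

\begin{lemma}\label{lem:fiber}
For all $k,j,\delta$ there is a constant $B$ such that, for almost every
$y\in G_\delta$, we have $\E_y\langle T,A_j\rangle^2\le B|T|^2$ for all $T$.
\end{lemma}
\begin{proof}
In this proof, $C$ denotes constants that depend only on $k,j,\delta$. Fix
$y_0\in G_\delta$.

\emph{Step 1: linear functions.} We show that for all $y,y'\in B(y_0,\delta/2)$,
\begin{equation}\label{eq:holder}
|\log\bar f(y)-\log\bar f(y')|\le C|y-y'|,\qquad
\E_y[xx^\top]\preceq CI,\qquad
|\E_yx-\E_{y'}x|\le C|y-y'|^{1/2}.
\end{equation}
For a unit vector $u$ and $|t|\le c_0$, let
$\Lambda_t(y)=\log\int e^{t\,u\cdot x}f(y,z)\,dz$. By Fact~\ref{fact:lc}(a,b), this
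function is concave and finite on $B(y_0,\delta)$, and $\int e^{\Lambda_t}\le2$. So
its positive part has integral at most $2$. Cauchy--Schwarz gives
$\Lambda_t+\Lambda_{-t}\ge2\Lambda_0\ge2\log\delta$ on $B(y_0,\delta)$, which bounds
its negative part. Hence $\int_{B(y_0,\delta)}|\Lambda_t|\le C$.

The $L_1$ norm of a concave function on a ball controls its supremum and its
Lipschitz constant on the concentric ball of half the
radius~\cite[Section 6.3]{EG92}. Thus $\Lambda_t$ is bounded by $C$ and $C$-Lipschitz
on $B(y_0,\delta/2)$. Taking $t=0$ gives the first claim.

The function $\ell_y(t)=\Lambda_t(y)-\Lambda_0(y)=\log\E_ye^{t\,u\cdot x}$ satisfies
$|\ell_y(t)|\le C$ for $|t|\le c_0$. This gives the second claim, and also
$0\le\ell_y''(t)\le C$ for $|t|\le c_0/2$. By Taylor's theorem, for $0<t\le c_0/2$,
\[
|\ell_y'(0)-\ell_{y'}'(0)|\le C\big(|y-y'|/t+t\big).
\]
The choice $t=\frac{c_0}2|y-y'|^{1/2}$ gives the third claim.

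\emph{Step 2: induction on $j$, for all $\delta$ at once.} The case $j=0$ is trivial.
Let $j\ge1$ and $p=\langle T,A_j\rangle$, where $T$ is symmetric and $|T|=1$. Since
$B(y_0,\delta/2)\subseteq G_{\delta/2}$, the induction hypothesis
and~\eqref{eq:grad} give $\E_y|\nabla p|^2\le C$ for almost every $y$ in this ball.
We may assume that $y_0$ is one of these points. Then~\eqref{eq:holder} and
Fact~\ref{fact:kls} bound the variance of $p$ on the fiber over $y_0$ by $C$. It
remains to bound $e(y_0)$, where $e(y)=\E_yp$.

For an integer $N\ge N_0=\lceil2/\delta\rceil$, let $\pi_N$ be the log-concave law of
$(y,z_1,\dots,z_N)$ whose density is proportional to
\[
\one\{|y-y_0|<1/N\}\prod_{i=1}^Nf(y,z_i).
\]
Given $y$, the points $(y,z_i)$ are independent draws from the fiber over $y$. The
density of $y$ is proportional to $\bar f^N$ on $B(y_0,1/N)$. By~\eqref{eq:holder},
it is within a factor $C$ of the uniform density on that ball.

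Use the coordinates $(w,z_1,\dots,z_N)$, where $w=N(y-y_0)$. If
$\sum_i|u_i|^2\le1$, the law of total variance and~\eqref{eq:holder} give
\[
\Var_{\pi_N}\Big[\sum_iu_i\cdot z_i\Big]
\le C\sum_i|u_i|^2+\frac CN\Big(\sum_i|u_i|\Big)^2\le C.
\]
Since $|w|\le1$, the covariance of $\pi_N$ in these coordinates is at most $CI$.

In the same coordinates, the function $S=\sum_ip(y,z_i)$ satisfies
$|\nabla S|^2\le\sum_i|\nabla p(y,z_i)|^2$. Also $\E[S\mid y]=Ne(y)$. By
Fact~\ref{fact:kls},
\[
N^2\,\Var_{\pi_N}[e(y)]\le\Var_{\pi_N}[S]\le CN .
\]
So $e$ has variance at most $C/N$ under the uniform distribution on $B(y_0,1/N)$.

Let $e_N$ be the average of $e$ over this ball. The variance bound gives
$|e_{2N}-e_N|\le C/\sqrt N$, which is summable over $N=2^iN_0$. Since
$\bar f\ge\delta$ on $B(y_0,\delta)$, Lemma~\ref{lem:appell} gives
$|e_{N_0}|\le C\,\E_\mu|p|\le C$. Therefore $|e(y_0)|\le C$ whenever $y_0$ is a
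Lebesgue point of $y\mapsto\E_yA_j$. This holds for almost every $y_0$.
\end{proof}

\subsection{Three Search Routines}

We now formulate the search problem that arises at each node of the tree.

\begin{definition}\label{def:routine}
An \emph{instance} consists of $\mu$, $V$, a number $M\ge2$, and a probability
measure $\nu=\rho(y)\mu$ with $\|\rho\|_{L_2(\mu)}\le M$.

A \emph{routine} is a randomized algorithm that receives $d$ and $M$, runs in time
$(dM)^{C}$ for some constant $C$, and outputs a list of unit vectors. It may request
$\int\varphi\,d\mu$ and $\int\varphi\,d\nu$ to within $(dM)^{-C}$, for any function
$\varphi$ that can be evaluated in time $(dM)^C$ and satisfies
$|\varphi(x)|+|\nabla\varphi(x)|\le(dM+|x|)^C$.

The routine \emph{solves the instance with gap $\gamma'$} if, whatever valid answers
it receives, with probability at least $1/2$ its list contains a vector $v$ with
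$\Delta(v)\ge\gamma'$.
\end{definition}

Our routines make all their requests before using any randomness. By
Cauchy--Schwarz, $\int|x|^j\,d\nu\le O_j(Md^{j/2})$. So, for fixed $j$, a routine can
use the moments of $\mu$ to approximate $\kappa_j$ in Euclidean norm, and $A_j$ in
$L_2(\nu)$, to any inverse-polynomial accuracy.

Two of the routines use the following version of the filter of~\cite{DKK16}.

\begin{lemma}\label{lem:filter}
Let $K\ge1$ be a constant. Let $\Phi$ be a given vector-valued polynomial of constant
degree, whose dimension and coefficients are at most $(dM)^{O(1)}$. A routine can
compute a matrix $Q\succeq0$ with $\tr\,Q\le2/K$ such that the weight
$w=\exp(-\Phi^\top Q\Phi)$ satisfies $\int w\,\Phi\Phi^\top d\nu\preceq3KI$.
\end{lemma}
\begin{proof}
Let $H=(dM)^{O(1)}$ be an upper bound on $\int|\Phi|^4d\nu$, and let $\eta=K/H$.
Start with $Q=0$. Estimate $\int w\,\Phi\Phi^\top d\nu$ to within $K$ in operator
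norm. If the top eigenvalue of the estimate is at most $2K$, stop. Otherwise its top
unit eigenvector $v$ satisfies $\int w\,(v\cdot\Phi)^2d\nu\ge K$. Add $\eta vv^\top$
to $Q$ and repeat.

Since $1-e^{-t}\ge t-t^2/2$, each update lowers $\int w\,d\nu$ by at least
$\eta K-\eta^2H/2=\eta K/2$. So there are at most $2/(\eta K)$ updates, and each adds
$\eta$ to the trace.
\end{proof}

\begin{lemma}[Distant Mass]\label{lem:far}
For every $\beta\in(0,1)$ there are $R,\gamma'>0$ and a routine that solves, with gap
$\gamma'$, every instance in which $\nu(|u\cdot x|\ge R)\ge\beta$ for some unit
vector $u\in\R^d$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:filter} with $\Phi(x)=x$ and $K=64/\beta$, so that
$\tr\,Q\le\beta/32$. Put $R^2=12K/\beta$. The measure $w\nu$ gives mass at most
$3K/R^2=\beta/4$ to $\{|u\cdot x|\ge R\}$. Hence $\int w\,d\nu\le1-3\beta/4$. On the
other hand, $\int w\,d\mu\ge1-\tr\,Q\ge1-\beta/32$.

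For $\xi\sim N(0,2Q)$ we have $w(x)=\E\cos(\xi\cdot x)$. So
$J(\xi)=\int\cos(\xi\cdot x)\,d(\mu-\nu)$ has mean at least $23\beta/32$. Since
$J\le2$ and $\Pr[|\xi|>1]\le\beta/16$, we get $\E[J\one_{|\xi|\le1}]\ge\beta/2$.
Thus, with probability at least $\beta/8$, both $|\xi|\le1$ and $J(\xi)\ge\beta/4$
hold. In that event, Lemma~\ref{lem:gap}(a) with cutoff $R'=4/\sqrt\beta$ gives
\[
\beta/4\le(4+2R')\,\Delta(\xi/|\xi|)+\beta/8 .
\]
The routine lists the directions of $\lceil8/\beta\rceil$ independent copies of
$\xi$.
\end{proof}

\begin{lemma}[Mass in the Bulk]\label{lem:bulk}
For all $k$ and $\gamma>0$ there is $\alpha>0$ with the following property. For every
$\delta\in(0,1)$ there are $\gamma'>0$ and a routine that solves, with gap $\gamma'$,
every instance with $\dbl(\bar\mu,\bar\nu)\ge\gamma$ and
$\bar\nu(G_\delta)\ge1-\alpha$.
\end{lemma}
\begin{proof}
\emph{Constants.} There are $m$ and $c\in(0,1)$, depending only on $k$ and $\gamma$,
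such that
\begin{quote}
$(*)$ if a measure $\zeta$ on $V$ has total mass in $[1-c,1]$, and
$|\int a_{j,u}(u\cdot y)\,d\zeta|\le c$ for all unit $u\in V$ and $1\le j\le m$, then
$\dbl(\bar\mu,\zeta)\le\gamma/2$.
\end{quote}
Otherwise, take counterexamples $(\bar\mu_n,\zeta_n)$ with $m=n$ and $c=1/n$. By
Fact~\ref{fact:lc}(d), we may assume that $\bar\mu_n$ converges.
By~\eqref{eq:invert} and polarization, every moment of $\zeta_n$ converges to the
corresponding moment of the limit. The limit has exponential tails, so it is
determined by its moments. Hence $\zeta_n$ converges weakly to it, a contradiction.

Let $B_0=B_0(m)$ bound the $L_2(\mu)$ norms of $a_{j,u}(u\cdot x)$ for $j\le m$.
Choose $\alpha$ so that $2\alpha\le\min(c,\gamma/4)$ and
$\sqrt{2\alpha}\,B_0\le c/8$. This choice does not depend on $\delta$.

\emph{Filtering.} Let $\Phi=(A_1,\dots,A_m)$. By Lemma~\ref{lem:fiber}, there is
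$B=B(k,m,\delta)$ with $\E_y\Phi\Phi^\top\preceq BI$ for almost every
$y\in G_\delta$. Compute $\hat\Phi$ with $\|\hat\Phi-\Phi\|_{L_2(\nu)}\le c/16$.
Apply Lemma~\ref{lem:filter} to $\hat\Phi$ with $K=4(B+1)/\alpha$, and put
$\nu'=w\nu$. We have
\[
1-w\le2\Phi^\top Q\Phi+2(\tr\,Q)\,|\hat\Phi-\Phi|^2 .
\]
Because $\rho$ depends only on $y$, the measures $\nu$ and $\mu$ have the same
fibers. Therefore
\begin{equation}\label{eq:filtered}
\int(1-w)\,d\nu\le\alpha+(2B+2)\,\tr\,Q\le2\alpha,
\qquad
\int\Phi\Phi^\top d\nu'\preceq(6K+2)I\preceq8KI.
\end{equation}
In particular, $T_j=\int A_j\,d\nu'$ satisfies $|T_j|\le\sqrt{8K}$. Moreover,
$\dbl(\bar\mu,\bar\nu')\ge\gamma-2\alpha>\gamma/2$. By $(*)$, there are
$1\le j\le m$ and a unit vector $u$ with $|T_j(u)|>c$.

\emph{The list.} For each $j\le m$, compute a symmetric $\hat T_j$ with
$|\hat T_j-T_j|\le c/8$. View it as a $d\times d^{j-1}$ matrix. Let $U_j$ be the span
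of its left singular vectors with singular value at least $c/(8m)$. The dimension of
$U_j$ is $O(Km^2/c^2)$. The routine lists a net of the unit sphere of each $U_j$, with
mesh $c/(8m(\sqrt{8K}+1))$.

For the pair $j,u$ found above, \eqref{eq:tele} gives
$|\hat T_j(\Pi_{U_j}u)|\ge3c/4$. Normalizing $\Pi_{U_j}u$ can only increase this
value. Passing to the net and then back to $T_j$ costs at most $c/8$ each. So some
listed vector $v$ has $|T_j(v)|\ge c/2$.

\emph{The gap.} Write $a=a_{j,v}(v\cdot x)$ and $S=\{|v\cdot x|\le R\}$. Since
$\int a\,d\mu=0$,
\[
T_j(v)=\int_{S^c}a\,d\nu'-\int_Sa\,d(\nu-\nu')+\int_Sa\,d(\nu-\mu)-\int_{S^c}a\,d\mu .
\]
Use Cauchy--Schwarz, \eqref{eq:filtered}, and Lemma~\ref{lem:gap}(a) for both $a$ and
$a^2$. With a constant $C_R$ depending only on $m$ and $R$, this gives
\[
\frac c2\le\sqrt{8K\big(R^{-2}+2\Delta(v)\big)}
+\sqrt{2\alpha\big(B_0^2+C_R\Delta(v)\big)}+C_R\Delta(v)+\frac{B_0}R .
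\]
Take $R=8(\sqrt{8K}+B_0)/c$. The right side is continuous in $\Delta(v)$ and is at
most $c/4$ when $\Delta(v)=0$. Hence $\Delta(v)\ge\gamma'(k,\gamma,\delta)>0$.
\end{proof}

The third routine uses only $\mu$. It relies on the next lemma, which combines the
random contractions of~\cite{MSS16} with the Gaussian shift argument behind the dual
Sudakov inequality~\cite{LT91}.

\begin{lemma}\label{lem:contract}
Fix $j\ge3$ and $\theta\in(0,1)$. A routine can sample a symmetric matrix $\hat N$
such that, for every fixed choice of vectors $w_1,\dots,w_{j-2}$ of length at most
$1$,
\[
\Pr\big[\|\hat N-\kappa_j[w_1,\dots,w_{j-2}]\|_\op\le\theta\big]
\ge(2d)^{-O_{j,\theta}(1)} .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:appell}, there is $B=O_j(1)$ with $\|\kappa_j\|_\flt+1\le B$. Let
$T$ be any symmetric tensor of order between $3$ and $j$ with $\|T\|_\flt\le B$, and
let $\xi\sim N(0,I)$.

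A flattening of $T[\xi]$ has the form $\sum_i\xi_iK_i$. Both
$\|\sum_iK_iK_i^\top\|_\op$ and $\|\sum_iK_i^\top K_i\|_\op$ are squared norms of
flattenings of $T$, so they are at most $B^2$. Under this condition, the matrix
Gaussian series bound~\cite[Theorem 4.1.1]{Tro15} for $d_1\times d_2$ matrices states
that $\E\|\sum_i\xi_iK_i\|_\op\le B\sqrt{2\log(d_1+d_2)}$. Sum over the flattenings
and apply Markov's inequality. For some $R=O_{j,\theta}(\sqrt{\log2d})$ independent
of $T$, the set
\[
S=\{\xi:\|T[\xi]\|_\flt\le R\theta/j\}
\]
has Gaussian measure at least $1/2$. Since $S=-S$, for $|w|\le1$ we have
\[
\Pr[\xi-Rw\in S]=e^{-R^2|w|^2/2}\,\E[\one_S(\xi)\cosh(Rw\cdot\xi)]
\ge\tfrac12e^{-R^2/2}.
\]
On this event, $\|T[\xi/R]-T[w]\|_\flt\le\theta/j$.

Start from a symmetric estimate $T^{(0)}$ with $|T^{(0)}-\kappa_j|\le\theta/j$. Put
$T^{(i)}=T^{(i-1)}[\xi^{(i)}/R]$ with independent Gaussians $\xi^{(i)}$. By induction,
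with probability at least $(\frac12e^{-R^2/2})^i$ we have
\[
\|T^{(i)}-\kappa_j[w_1,\dots,w_i]\|_\flt\le(i+1)\theta/j,
\]
and hence $\|T^{(i)}\|_\flt\le B$. Output $\hat N=T^{(j-2)}$.
\end{proof}

\begin{lemma}[Directions Bounded on One Side]\label{lem:edge}
For all $K>0$ and $\zeta\in(0,1)$ there are $\eta>0$ and a routine with the following
property. For every unit vector $u$ with $\mu(u\cdot x>K)\le\eta$, with probability
at least $1/2$ the list contains a vector within $\zeta$ of $u$.
\end{lemma}
\begin{proof}
\emph{A stopping criterion.} There are $m\ge3$ and $\tau,\eta\in(0,1)$, depending
only on $K$ and $\zeta$, such that the following holds for every such $u$. If $u=a+b$
with $a\perp b$, and
\begin{equation}\label{eq:stop}
|\kappa_j(u)-\kappa_j(a)|\le\tau\qquad\text{for }3\le j\le m,
\end{equation}
then $|b|\le\zeta/4$.

Otherwise, take counterexamples with $m\to\infty$ and $\tau,\eta\to0$. Let $X\sim\mu$,
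and let $G$ be an independent standard Gaussian. The variables $u\cdot X$ and
$a\cdot X+|b|G$ have mean $0$, variance $1$ and uniformly exponential tails. The
differences between their higher cumulants tend to $0$. Pass to a subsequence along
which $|b|$ and the laws of $u\cdot X$ and $a\cdot X$ converge. The two variables then
have the same limit law. The limit of the first is supported in $(-\infty,K]$. The
limit of the second has a nondegenerate Gaussian summand, so it has full support.
This is a contradiction.

\emph{The routine.} Let $B\ge\max_{3\le j\le m}\|\kappa_j\|_\flt$ be the constant from
Lemma~\ref{lem:appell}, and put $\theta=\tau/(4m)$. A trial starts with $U=\{0\}$ and
has $\lceil(1+B/\theta)^2\rceil+1$ rounds. In each round, choose $j\in\{3,\dots,m\}$
uniformly and sample $\hat N$ by Lemma~\ref{lem:contract}. Let $E$ be the span of the
eigenvectors of $\hat N$ whose eigenvalues exceed $2\theta$ in absolute value. If
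$\dim E\le B^2/\theta^2$, replace $U$ by $U+E$. Then list a $(\zeta/2)$-net of the
unit sphere of $U$. These nets have constant size.

\emph{Analysis.} At the start of a round, write $a=\Pi_Uu$ and $b=u-a$. Suppose
that~\eqref{eq:stop} fails for some $j$. By~\eqref{eq:tele}, there are
$w_1,\dots,w_{j-2}\in\{u,a\}$ such that the matrix $N=\kappa_j[w_1,\dots,w_{j-2}]$
satisfies $|Nb|>4\theta$. The $d^{j-2}\times d^2$ flattening of $\kappa_j$ shows that
$N$ has Frobenius norm at most $B$.

With conditional probability $(2d)^{-O(1)}$, the round chooses this $j$ and
$\|\hat N-N\|_\op\le\theta$. At most $B^2/\theta^2$ singular values of $N$ exceed
$\theta$, so in this event $\dim E\le B^2/\theta^2$. Furthermore,
\[
3\theta<|\hat Nb|\le(B+\theta)|\Pi_Eb|+2\theta .
\]
The squared distance from $u$ to $U+E$ is at most $|b|^2-|\Pi_Eb|^2$. It has thus
dropped by more than $(1+B/\theta)^{-2}$.

Such a drop can occur fewer than $(1+B/\theta)^2$ times. So with probability
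$(2d)^{-O(1)}$, the trial reaches a subspace $U$ for which~\eqref{eq:stop} holds. Then
$|b|\le\zeta/4$, and the net of $U$ contains a vector within $\zeta$ of $u$. The
routine runs $(2d)^{O(1)}$ independent trials.
\end{proof}

\subsection{The Key Technical Result}

One more lemma is needed to see that the three routines cover all cases.

\begin{lemma}\label{lem:boundary}
Let $\bar\mu$ have a log-concave density on $V$, and let $\Omega$ be the interior of
its support. Let $\bar\nu$ be any probability measure on $V$ with
$\bar\nu(\Omega)<1$. Then there is a unit vector $u$ such that $u\cdot y$ is bounded
above on $\Omega$ and has different laws under $\bar\mu$ and $\bar\nu$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the convex cone of vectors $u$ for which $u\cdot y$ is bounded above
on $\Omega$, and let $E$ be its span. Suppose that the two laws agree for all
$u\in\Gamma$. Since $\Gamma$ contains a basis of $E$, the projections of both measures
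onto $E$ have Laplace transforms that are analytic in a ball around $0$. They agree on
the intersection of this ball with $\Gamma$, which has nonempty interior in $E$. So
the two projections coincide.

The set $\Omega$ is open and convex. Hence for every $y\notin\Omega$ there is
$u\in\Gamma$ with $u\cdot y>u\cdot y'$ for all $y'\in\Omega$. It follows that
membership in $\Omega$ depends only on $\Pi_Ey$. Then
$\bar\nu(\Omega)=\bar\mu(\Omega)=1$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:key}
For all $k$ and $\gamma>0$ there are $\gamma'>0$ and a routine that solves, with gap
$\gamma'$, every instance with $\dim V\le k$ and $\dbl(\bar\mu,\bar\nu)\ge\gamma$. In
particular, $\gamma'$ depends on neither $d$ nor $M$.
\end{proposition}
\begin{proof}
Fix $k$ and $\gamma$. Enumerate the routines given by Lemmas~\ref{lem:far},
\ref{lem:bulk} and~\ref{lem:edge} for all rational values of $\beta$, $\delta$, $K$
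and $\zeta$. It suffices to find $n$ such that every instance in the statement is
solved with gap $1/n$ by one of the first $n$ routines. We can then run all $n$ and
merge their lists.

Suppose there is no such $n$. For each $n$, choose an instance $(\mu_n,\nu_n,V_n)$ on
which the first $n$ routines all fail to achieve gap $1/n$. The ambient dimension and
$M$ may vary with $n$. We obtain a contradiction by finding one routine that solves
infinitely many of these instances with a fixed positive gap.

\emph{Case 1.} Suppose there is $\beta>0$ such that, for every $R$, infinitely many
$n$ have a unit vector $u$ with $\nu_n(|u\cdot x|\ge R)\ge\beta$. Then
Lemma~\ref{lem:far} applies.

If Case 1 does not hold, then
\begin{equation}\label{eq:tight}
\text{for each $\beta>0$ there is $R$ with }
\sup_{|u|=1}\nu_n(|u\cdot x|\ge R)\le\beta\text{ for all large }n.
\end{equation}
Pass to a subsequence on which $\dim V_n$ is constant, and identify the spaces $V_n$
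isometrically. By~\eqref{eq:tight} and Fact~\ref{fact:lc}(d), we may also assume that
$\bar\mu_n\to\bar\mu$ and $\bar\nu_n\to\bar\nu$ weakly, where $\bar\nu$ is a
probability measure. Let $\Omega$ be the interior of the support of $\bar\mu$.

\emph{Case 2: $\bar\nu(\Omega)=1$.} Let $\alpha$ be as in Lemma~\ref{lem:bulk}. Choose
an open set $O$ with compact closure in $\Omega$ and $\bar\nu(O)>1-\alpha$. By
Fact~\ref{fact:lc}(d), there is a rational $\delta>0$ such that $O$ lies in the bulk
$G_\delta$ of $\bar\mu_n$ for all large $n$. Since $O$ is open,
$\bar\nu_n(O)>1-\alpha$ for all large $n$. So Lemma~\ref{lem:bulk} applies.

\emph{Case 3: $\bar\nu(\Omega)<1$.} Take $u$ from Lemma~\ref{lem:boundary}, and let
$u_n\in V_n$ be the corresponding unit vector. Choose a rational
$K>\sup_{y\in\Omega}u\cdot y$. Then $\mu_n(u_n\cdot x>K)\to0$. The two limiting
distribution functions of $u\cdot y$ differ at a common point of continuity. So there
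is $\gamma_1\in(0,1)$ with $\Delta(u_n)\ge\gamma_1$ for all large $n$.

Put $\beta=\gamma_1/8$, and take $R\ge\beta^{-1/2}$ as in~\eqref{eq:tight}. Choose a
rational $\zeta\in(0,\beta/R]$. For all large $n$, with probability at least $1/2$,
the routine of Lemma~\ref{lem:edge} lists a vector $v$ with $|v-u_n|\le\zeta$. The
event $|(v-u_n)\cdot x|>\beta$ has probability at most $\beta$ under both $\mu_n$ and
$\nu_n$. By Lemma~\ref{lem:gap}(b), $\Delta(v)\ge\gamma_1/2$.

Each case gives the required contradiction.
\end{proof}

\section{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:alg}

For a convex polyhedron $P\subseteq\R^d$, let $p_P=\Pr[X\in P]$. Let $F_P$ and
$\omega_P$ be the mean and standard deviation of $F(X)$ given $X\in P$. The potential
of $P$ is
\begin{equation}\label{eq:potential}
\Psi(P)=p_P\,\omega_P
=\Big(\E[\one_P]\;\E[(Y^2-\sigma^2)\one_P]-\E[Y\one_P]^2\Big)^{1/2}.
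\end{equation}
Note that~\eqref{eq:model} implies $\E F(X)^4\le1$ and $\sigma^2\le1$.

\begin{lemma}[Splitting a Node]\label{lem:split}
There are $\lambda\in(0,1)$ and $C_0$, depending only on $k$ and $s$, with the
following property. Suppose we are given $\theta\in(0,1/2)$, a polyhedron $P$ with at
most $1/\theta$ facets and $p_P,\omega_P\ge\theta$, and an estimate of $\sigma^2$ with
error at most $(\theta/d)^{C_0}$. Then in time $(d/\theta)^{O_{k,s}(1)}$ we can find,
with probability at least $1-\theta$, a halfspace $H$ such that
\[
\Psi(P\cap H)+\Psi(P\setminus H)\le(1-\lambda)\Psi(P).
\]
\end{lemma}
\begin{proof}
Here ``polynomial'' means $(d/\theta)^{O_{k,s}(1)}$. We obtain samples conditioned on
$X\in P$ by rejection.

\emph{The instances.} Let $\iota$ be a sufficiently small inverse polynomial. Using
the empirical mean and covariance, compute an invertible affine image $\tilde X$ of
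$X$ whose conditional mean and covariance are within $\iota$ of $0$ and $I$. Let
$X^\circ=\Cov(\tilde X)^{-1/2}(\tilde X-\E\tilde X)$, with both moments taken
conditionally on $P$. The conditional law $\mu$ of $X^\circ$ is isotropic and
log-concave, and
\begin{equation}\label{eq:white}
|\tilde X-X^\circ|\le\iota(1+|X^\circ|).
\end{equation}
We have $F(X)=g(W'X^\circ+b')$ for some $W'$ and $b'$. Let $V$ be the row space of
$W'$, which is nonzero because $\omega_P>0$. The map $y\mapsto W'y+b'$ is affine and
injective on $V$. So $\phi=(F-F_P)/\omega_P$ is an $s$-tame function of
$\Pi_VX^\circ$.

The densities $\rho_\pm=\frac12(\phi\pm1)^2$ have $L_2(\mu)$ norm at most
$M=5\theta^{-3}$. By Lemma~\ref{lem:visible}, one of the measures
$\nu_\pm=\rho_\pm\mu$ satisfies the hypothesis of Proposition~\ref{prop:key} with
$\gamma=\gamma(k,s)$. Let $\gamma'\le1$ be the gap given by that proposition.

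\emph{Answering the requests.} By~\eqref{eq:model},
\[
\rho_\pm=\E\bigg[\frac{(Y-F_P\pm\omega_P)^2-\sigma^2}{2\omega_P^2}\ \bigg|\ X\bigg],
\qquad F_P=\E[Y\mid P],\qquad\omega_P^2=\Var[Y\mid P]-\sigma^2 .
\]
For $C_0$ large enough, we can estimate $F_P$ and $\omega_P$ to any required
inverse-polynomial accuracy. To estimate $\int\varphi\,d\nu_\pm$, insert these
estimates into the bracketed weight. Then average, over fresh samples, its product
with $\varphi(\tilde X)$ clipped to $[-1/\iota,1/\iota]$.

The weight has polynomially bounded $L_2$ norm, because $\E[Y^4\mid P]\le1/\theta$.
By~\eqref{eq:white} and the growth condition on $\varphi$, the clipped value differs
from $\varphi(X^\circ)$ in $L_2$ by at most $\iota$ times a polynomial that does not
depend on $\iota$. So Cauchy--Schwarz makes the bias as small as required, and
Chebyshev's inequality controls the sampling error. Integrals against $\mu$ are
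estimated in the same way with weight $1$.

\emph{Candidate halfspaces.} Run the routine $O(\log(1/\theta))$ times for each sign.
Except with probability $\theta/2$, some listed vector $v$ has $\Delta(v)\ge\gamma'$
for one of $\nu_\pm$. Let $Z'$ be $v\cdot\tilde X$ rounded up to a multiple of
$\gamma'/16$. By~\eqref{eq:white} and Markov's inequality, Lemma~\ref{lem:gap}(b)
applies with $\beta=\gamma'/8$. Hence, for some multiple $t$ of $\gamma'/16$, the
halfspace $H=\{v\cdot\tilde X\le t\}$ satisfies
\[
|\nu_\pm(H)-\mu(H)|\ge\gamma'/2 .
\]
Markov's inequality also shows that $|t|$ is polynomially bounded. Thus $H$ belongs
to an explicit list of polynomially many halfspaces.

\emph{The drop in potential.} Let $H_1=H$ and $H_2=H^c$. Put $p_i=\mu(H_i)$,
$q_i=\int_{H_i}\phi^2d\mu$ and $r_i=\int_{H_i}\phi\,d\mu$, so that
$p_1+p_2=q_1+q_2=1$. Since $\nu_\pm(H)-\mu(H)=(q_1-p_1)/2\pm r_1$, either
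$|q_1-p_1|\ge\gamma'/2$ or $|r_1|\ge\gamma'/4$. Therefore
\begin{align*}
\frac{\Psi(P\cap H)+\Psi(P\setminus H)}{\Psi(P)}
&=\sum_{i=1}^2\sqrt{p_iq_i-r_i^2}
\le\sum_{i=1}^2\sqrt{p_iq_i}-\frac{r_1^2}2\\
&\le1-\frac{(p_1-q_1)^2}8-\frac{r_1^2}2\le1-\frac{\gamma'^2}{32}.
\end{align*}
The second inequality uses
$\sum_i\sqrt{p_iq_i}=1-\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.

Finally, $\Psi(P)\ge\theta^2$. Using~\eqref{eq:potential} and fresh samples, estimate
the numerator above for every candidate to within $\theta^2\gamma'^2/128$, and return
the best candidate. The lemma follows with $\lambda=\gamma'^2/64$.
\end{proof}

The learner applies this lemma recursively.

\bigskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Learn-Tame-Function}
\begin{enumerate}
\item Let $\lambda$ and $C_0\ge10$ be as in Lemma~\ref{lem:split}. Set
$L=\lceil3\lambda^{-1}\ln(2/\eps)\rceil$ and $\theta=2^{-L}\eps^4/48$.
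\item For each multiple of $(\theta/d)^{C_0}$ in $[0,1]$, used as a guess for
$\sigma^2$, grow a tree with root $\R^d$. Process a node $P$ as follows.
\begin{enumerate}
\item Estimate $p_P$ to within $\theta$. If the estimate is below $2\theta$, make $P$
a \emph{light} leaf with value $0$.
\item Otherwise estimate $F_P$ and $\omega_P$ to within $\theta$. If the estimate of
$\omega_P$ is below $2\theta$, make $P$ a \emph{flat} leaf. If not, and $P$ has depth
$L$, make it a \emph{deep} leaf. In both cases its value is the estimate of $F_P$,
clipped to $[-1/\theta,1/\theta]$.
\item Otherwise split $P$ using Lemma~\ref{lem:split}.
\end{enumerate}
\item Return the tree with the least empirical square loss on fresh samples.
\end{enumerate}
\end{minipage}}
\bigskip

We first bound the complexity. Since $\lambda$ depends only on $k$ and $s$, both
$2^L$ and $1/\theta$ are $(1/\eps)^{O_{k,s}(1)}$. There are polynomially many guesses,
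and each tree has fewer than $2^{L+1}$ nodes. We discard any run that exceeds the time
bound of Lemma~\ref{lem:split} or meets an undefined operation. The total time and
sample size are therefore $(d/\eps)^{O_{k,s}(1)}$.

For correctness, consider a guess within $(\theta/d)^{C_0}$ of $\sigma^2$. Use fresh
samples at each node, enough that its estimates fail with probability at most
$\theta$. When the estimates are correct, every node that is split has
$p_P,\omega_P\ge\theta$. So all estimates and all splits succeed except with
probability $2^{L+2}\theta<1/100$. Assume that they do, and let $h$ be the resulting
tree.

The light leaves have total probability at most $3\theta2^L=\eps^4/16$. By
Cauchy--Schwarz and $\E F^4\le1$, they contribute at most $\eps^2/4$ to $\E(h-F)^2$.
Any other leaf $P$ has $|F_P|\le\theta^{-1/4}$, so clipping does no harm, and $P$
contributes at most $p_P(\omega_P^2+\theta^2)$. Flat leaves have $\omega_P\le3\theta$.

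It remains to treat the deep leaves. The total potential of the nodes at a given
depth shrinks by a factor $1-\lambda$ from each depth to the next, and
$\Psi(\R^d)\le1$. Also $\sum_Pp_P\omega_P^4\le\E F^4\le1$, where the sum is over
leaves. By H\"older's inequality,
\[
\sum_{P\text{ deep}}p_P\omega_P^2
\le\Big(\sum_{P\text{ deep}}p_P\omega_P\Big)^{2/3}
\Big(\sum_{P\text{ deep}}p_P\omega_P^4\Big)^{1/3}
\le e^{-2\lambda L/3}\le\frac{\eps^2}4 .
\]
Altogether, $\E(h-F)^2\le\eps^2/2+10\theta^2\le5\eps^2/8$.

Every candidate tree $h'$ is bounded by $1/\theta$ and satisfies
$\E(Y-h')^2=\E(F-h')^2+\sigma^2$. By Chebyshev's inequality, polynomially many samples
estimate all these losses to within $\eps^2/8$ with probability $99/100$. The returned
tree then has squared error at most $7\eps^2/8$. Theorem~\ref{thm:main} follows. \qed

\begin{proof}[Proof of Corollaries~\ref{cor:nets} and~\ref{cor:half}]
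A network with $k$ sources has the form $g_\vartheta(Wx)$. Here $\vartheta$ collects
the biases and the weights after the first layer, and its length depends only on the
architecture. The map $(\vartheta,y)\mapsto g_\vartheta(y)$ is definable in the real
field expanded by $\exp$ and $\mathrm{erf}$. This structure is
o-minimal~\cite{Wil99}.

In an o-minimal structure, definable functions are Borel, and the sets in a definable
family have a uniformly bounded number of connected
components~\cite[Chapter 3]{vdD98}. Apply this to the families
$E\cap\{g_\vartheta>t\}$ and $E\setminus\{g_\vartheta>t\}$. Their parameters are
$\vartheta$, $t$ and the coefficients of $k$ affine equations defining $E$. It follows
that every $g_\vartheta$ is $s$-tame, with $s$ depending only on the architecture.
This proves Corollary~\ref{cor:nets}.

All $\{\pm1\}$-valued functions $F_0$ of $k$ halfspaces are computed by a single
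architecture of threshold gates. If labels are flipped at rate $\eta_0\le\eta$,
then~\eqref{eq:model} holds with $F=(1-2\eta_0)F_0$ and $\sigma^2=1-(1-2\eta_0)^2$.
Learn $F$ to $L_2$-error $(1-2\eta)\sqrt\eps/2$, and output the sign of $h$. By
Markov's inequality, this disagrees with $F_0$ with probability at most $\eps$.
\end{proof}

\section{Conclusions}\label{sec:concl}

At any fixed size, neural networks with the usual gates are learnable in time
$\poly(d,1/\eps)$ under all log-concave distributions, whatever their depth and
weights. Three questions remain. The first is the true growth of $C(k,s)$, for which
our proof gives no explicit estimate. The second is whether the constant-variance
assumption can be removed. We use it to integrate against $F^2$, so the theorem does
not cover binary labels with a general conditional mean. The third is whether a
learner can output a network of the given architecture in polynomial time.

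\end{document}
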